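# Superalgebraic convergence for particle transport, with a matching lower bound under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Monte Carlo is known to converge exponentially when the expected score of a Markov chain obeys an exact finite-dimensional model. We ask what is attainable without one. Consider multigroup transport with isotropic scattering in polyhedral geometry, with perfectly absorbing screens allowed. If the description length, the cross sections and the mean lifetime are at most $L^2$, an expected score can be computed to $L$ bits in time $\exp(O(\sqrt{L\log L}))$. Under the randomized exponential time hypothesis, this is optimal in the worst case, up to the constant in the exponent. The upper bound extends to chains of fixed dimension and polynomially bounded mean lifetime whose densities and scores are efficiently approximable by semialgebraic functions. Unconditionally, we give a two-group transport problem whose solution no piecewise polynomial with $n$ coefficients on convex cells approximates better than $\exp(-C\log^2 n)$.

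*Key words and phrases.* Exponential convergence, Monte Carlo, particle transport, semialgebraic geometry, computational complexity.

## 1. Introduction and motivation

A neutron or photon moving through matter visits a random sequence of collision sites. The quantities wanted in a shielding or reactor calculation are expected scores of this Markov chain. Independent simulation gives an error of order $W^{-1/2}$ after $W$ units of work. Booth (1985) asked whether a method that learns from its own output could make the error fall exponentially in $W$.

Kollman, Baggerly, Cox and Picard (1999) proved that it can on a finite state space, when the expected score $\mu$ lies in a known linear space. Baggerly, Cox and Picard (2000) and Meester (2018) treated general state spaces, still assuming an exact finite-dimensional model. Without such a model, these methods and the residual corrections descending from Halton (1962) gain digits rapidly only until they meet the truncation error of the basis; see also Gobet and Maire (2005). Kollman et al. observe that exact models are seldom available, and they propose series models of increasing order. This leaves Booth's question unanswered for the problems that prompted it.

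The obstacle is that transport kernels are discontinuous. Edges cast shadows, and shadows falling on interfaces create further singularities [see Heckbert (1992) for the analogous effect in radiosity].

Earlier complexity results do not decide this case. For kernels of finite smoothness accessed through their values, the optimal error is a power of the work [Heinrich and Mathé (1993)]. For invariant measures of noisy maps, Braverman, Grigo and Rojas (2012) obtain $L$ bits in time polynomial in $L$ under analytic noise, and in time $2^{O(L)}$ under uniform noise. A fixed semialgebraic volume can be computed in time nearly linear in $L$ [Lairez, Mezzarobba and Safey El Din (2019)], but $L$ bits of an expected score depend on paths with of order $L$ collisions. We know of no earlier bound better than $2^{O(L)}$ for transport in general polyhedral geometry.

We show that the answer lies strictly between algebraic and exponential convergence. For the polyhedral transport problems defined in Section 2.1, with descriptions of length at most $L^2$, the worst-case time needed for $L$ bits is

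$$\exp\big(\Theta(\sqrt{L\log L})\big).$$

The upper bound (Theorem 1) is unconditional and deterministic. For a fixed problem it gives an error of $\exp(-c\log^2W/\log\log W)$, which is eventually smaller than every power of $W$. The lower bound (Theorem 2) covers all randomized algorithms and assumes the randomized exponential time hypothesis.

Two further results concern fixed problems. Under the same hypothesis, a single chain with piecewise constant density already rules out time $\exp(L^{1/2-\varepsilon})$ (Theorem 3). With no hypothesis, a single two-group transport problem rules out exponential convergence for the usual series and finite element models (Theorem 4).

Section 2 describes the problems and the algorithm. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 gives further examples, and Section 6 discusses limitations.

## 2. Description of the method

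Let $\langle X_n\rangle$ be a Markov chain on $[0,1]^d\cup\{\Delta\}$, where $\Delta$ is a death state, reached at time $\tau$. Transitions between live states have a density $k(x,y)$ with $\int k(x,y)\,dy\le1$. Let $s(x)$ be the expected score of one transition from $x$, and put

$$\mu(x)=E_x\sum_{n<\tau}s(X_n).$$

Write $\|\cdot\|$ for the $L^1$ norm and its operator norm, and define $(Kf)(y)=\int f(x)k(x,y)\,dx$. Then $\|K\|\le1$ and $\|(I-K)^{-1}\|\le\sup_xE_x\tau$. For a starting state $x_0$,

$$\mu(x_0)=s(x_0)+\int u(x)s(x)\,dx,\qquad u=(I-K)^{-1}k(x_0,\cdot).\tag{1}$$

The function $u$ is the collision density.

### 2.1. Tame kernels

Time always means the number of bit operations. A semialgebraic set is given by a quantifier-free formula in polynomials with integer coefficients, written densely. Its *size* is the length of that formula. A function is given by its graph, and a vector function by the list of graphs of its components.

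When the number of variables is fixed, the following tasks take polynomial time [Collins (1975); Basu, Pollack and Roy (2006), Chapter 11].

**(QE)** Convert a first-order formula over the reals into an equivalent quantifier-free formula.

**(CAD)** Given finitely many semialgebraic subsets of $\mathbb R^{n-1}\times\mathbb R$, compute a partition of $\mathbb R^{n-1}$ into semialgebraic cells, and over each cell a strictly increasing finite list of continuous semialgebraic functions. Each given set is a union of graphs of these functions and of the bands they cut out, and the algorithm describes all these pieces.

In particular, a bounded number of sums, products and compositions of semialgebraic functions can be formed in polynomial time.

We consider families of problems in a fixed dimension $d$. Each problem has a binary description $D$ of length $\beta\ge2$, which determines $k$ and $s$ and contains a rational starting state $x_0$. A single chain with variable starting state is such a family.

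A kernel $f(x,y)$ depending on $D$ is *tame* if there are a constant $C$ and an algorithm which, given $D$ and $\ell\ge1$, outputs in time $(\beta\ell)^C$ a semialgebraic function $f_\ell$ with

$$|f_\ell|\le(\beta2^\ell)^C,\qquad \sup_x\int|f(x,y)-f_\ell(x,y)|\,dy\le2^{-\ell}.\tag{2}$$

No continuity is required.

Our main example is a *deck*, which describes transport in the box $\Omega=[-20,20)^3$. Using rational numbers, a deck lists:

- a finite set of energy groups;
- convex polyhedral cells with disjoint interiors, the rest of $\Omega$ being void;
- for each cell, total cross sections $\sigma_g$ and scattering cross sections $\sigma_{gg'}\ge0$ with $\sum_{g'}\sigma_{gg'}\le\sigma_g$;
- for each group, convex polygons that are *black*, meaning that they absorb every particle of that group which meets them;
- a source point and group, and a detector consisting of a convex polyhedron and a group.

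The state $(p,g)$ represents isotropic emission from $p$ in group $g$. The transition density is

$$k\big((p,g),(q,g')\big)=\frac{\sigma_{gg'}(q)\,e^{-\alpha_g(p,q)}\,V_g(p,q)}{4\pi|p-q|^2}.\tag{3}$$

Here $\alpha_g(p,q)$ is the integral of $\sigma_g$ along the segment from $p$ to $q$, and $V_g$ indicates that this segment misses the polygons black to $g$. Each emission in the detector scores 1.

We require $\sigma_g\le\beta$ and $\sup_xE_x\tau\le\beta$, and we allow descriptions to be padded. The second requirement holds if every collision absorbs with probability at least $1/\beta$.

### 2.2. The algorithm

A *chart* is a map $\psi:(0,1)^n\to(0,1)^n$ of the form

$$\psi_i(t)=a_i(t_1,\dots,t_{i-1})+t_i\,w_i(t_1,\dots,t_{i-1}),$$

where the $a_i$ and $w_i$ are polynomials with rational coefficients and $w_i>0$. An *atom* is a function equal to $q\circ\psi^{-1}$ on the image of a chart and to zero elsewhere, where $q$ is also such a polynomial. Its size is the number of bits in these polynomials. Its integral is the rational number $\int q\prod_iw_i$.

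Let $\Pi$ denote averaging over the cubes of a uniform grid, and call the functions in its range *grid functions*. The algorithm is as follows.

I. Approximate $k(x_0,\cdot)$ by a sum of atoms $\rho_0$.

II. For $i=0,\dots,m-1$:

1. Find a grid function $v_i$ that approximately solves the finite linear system $v=\Pi K(\rho_i+v)$.
2. Put $f_i=\rho_i+v_i$.
3. Apply $K$ to each atom of $f_i$ separately, and approximate each result by a sum of atoms. Call the total $f_i^+$.
4. Put $\rho_{i+1}=f_i^+-v_i$.

III. Substitute $\hat u=f_0+\dots+f_{m-1}$ for $u$ in (1).

This is a two-grid iteration of the type introduced by Brakhage (1960) and Atkinson (1973). The gain comes from storing the residual $\rho_i$ as a sum of atoms instead of on a fine grid. Step 3 will multiply the number of atoms by only $L^{O(1)}$, while their sizes stay below a bound that does not depend on $i$.

A grid with $2^{O(\ell)}$ cubes gains of order $\ell$ bits per iteration. The logarithm of the cost is therefore $O(\ell+(L/\ell)\log L)$, which is smallest when $\ell$ is of order $\sqrt{L\log L}$.

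## 3. Proof of superalgebraic convergence

We make three assumptions on the family of problems.

**ASSUMPTION 1.** $\sup_xE_x\tau\le\beta^C$ for a constant $C$.

**ASSUMPTION 2.** The density $k$ is tame.

**ASSUMPTION 3.** $s(x)=\int h(x,y)\,dy$ for a tame kernel $h$.

**THEOREM 1.** *Under Assumptions 1–3, there is a deterministic algorithm which, given $L\ge2$ and a description of length $\beta\le L^2$, computes $\mu(x_0)$ to within $2^{-L}$ in time $\exp(O(\sqrt{L\log L}))$. The implied constant depends only on the family.*

We need four lemmas.

**LEMMA 1.** *Fix $n\ge1$. Given an integer $r\ge0$ and a semialgebraic map $F:[0,1]^{n-1}\times[0,1]\to\mathbb R^M$ of size $b$, one can compute, in time polynomial in $b+r$, semialgebraic functions $0=\theta_0\le\dots\le\theta_J=1$ on $[0,1]^{n-1}$ with the following property. On each gap $(\theta_j(x),\theta_{j+1}(x))$, every component of $F(x,\cdot)$ is smooth and has a monotone $r$th derivative.*

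PROOF. Let $w=f(x,z)$ be a component. Let $\mathcal Q$ consist of the polynomials describing its graph and all their derivatives in $w$.

The graph has just one point above $(x,z)$. Hence some polynomial in its description vanishes at that point without vanishing identically in $w$. A suitable derivative $Q\in\mathcal Q$ then satisfies $Q=0$ and $Q_w\ne0$ there.

For $Q\in\mathcal Q$, define $R_1=-Q_z$ and

$$R_{i+1}=Q_w(Q_w\,\partial_zR_i-Q_z\,\partial_wR_i)-(2i-1)R_i\,(Q_wQ_{wz}-Q_zQ_{ww}).$$

By implicit differentiation, the $i$th derivative in $z$ of a simple root of $Q$ is $R_i/Q_w^{2i-1}$. Degrees and coefficient lengths grow additively, so $R_{r+1}$ can be computed in polynomial time. Let $\mathcal P$ consist of $\mathcal Q$ and all these polynomials $R_{r+1}$.

Mark $(x,z)$ if $z\in\{0,1\}$, if $f(x,\cdot)$ is discontinuous at $z$, or if for some $P\in\mathcal P$ the sign of $P(x,\cdot,f(x,\cdot))$ is not locally constant at $z$. Each condition is a formula in a bounded number of variables. Apply (QE) to each, and take the union over all conditions and components.

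For each $x$ only finitely many $z$ are marked, since a semialgebraic function of one variable has finitely many discontinuities. By (CAD), we can list the marked points in increasing order as $\theta_j(x)$, padding the list with the value 1.

On a gap, $f(x,\cdot)$ is continuous and all the signs are constant. Thus one fixed $Q$ satisfies $Q=0\ne Q_w$ along the graph, and $f(x,\cdot)$ is smooth by the implicit function theorem. Its derivative of order $r+1$ has constant sign. □

The next lemma is an approximate, algorithmic relative of the parametrization theorems of Yomdin (1987), Gromov (1987) and Binyamini and Novikov (2019). The derivative estimate and the induction on dimension come from that tradition. The essential feature for us is that the bound in (a) does not involve $b$.

**LEMMA 2.** *For each $n\ge0$ there is a constant $c_n$ with the following property. Given an integer $\lambda\ge2$ and a semialgebraic map $F:[0,1]^n\to[-1,1]^M$ of size $b\le2^\lambda$, one can compute in time $(b\lambda)^{c_n}$ a list of charts $\psi$, each with polynomials $q_1,\dots,q_M$, such that:*

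*(a) each polynomial in the output has size at most $\lambda^{c_n}$;*

*(b) the images of the charts are disjoint and cover $[0,1]^n$ except for a set of measure at most $2^{-\lambda}$;*

*(c) $|F_i\circ\psi-q_i|\le2^{-\lambda}$ on $(0,1)^n$ for every $i$.*

PROOF. We use induction on $n$. For $n=0$ the components of $F$ are algebraic numbers, and bisection with (QE) gives dyadic approximations with $O(\lambda)$ bits.

Let $n\ge1$, put $r=\lambda+3$, and apply Lemma 1.

*Interpolation in the last variable.* Let $f$ be a component of $F(x,\cdot)$, and let $z$ lie in a gap, at distance $\eta$ from its nearer end. On one side of $z$, the monotone function $f^{(r)}$ keeps the sign of $f^{(r)}(z)$ and is at least as large in absolute value. An $r$th difference of $f$ taken on that side has absolute value at most $2^r$. Therefore

$$|f^{(r)}(z)|\le(2r/\eta)^r.\tag{4}$$

Cut each interval $[2^{-i-1},2^{-i}]$, $1\le i<r$, into 16 equal parts, and add the mirror images of these parts about $1/2$. Transfer this mesh affinely from $[0,1]$ to every gap. We obtain intervals

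$$[a_j(x),\,a_j(x)+w_j(x)],\qquad 1\le j\le J',$$

with disjoint interiors and total length $1-2^{-\lambda-2}$. The length of each is at most $1/16$ of its distance from the ends of its gap.

Put $\omega=2^{-\lambda-2}/J'$, and redefine $w_j(x)$ to be 0 wherever it is less than $\omega$. The total length is still at least $1-2^{-\lambda-1}$.

Let $e_0,\dots,e_{r-1}$ be the Lagrange basis for the nodes $t_\nu=\nu/(r-1)$. On $[0,1]$,

$$\sum_\nu|e_\nu|\le\frac{(2r-2)^{r-1}}{(r-1)!}\le6^r.$$

Define

$$v_{j\nu}(x)=F\big(x,a_j(x)+t_\nu w_j(x)\big),\qquad \Phi_j(x,t)=\sum_\nu v_{j\nu}(x)e_\nu(t).$$

The interpolation remainder formula and (4) give, in each component,

$$\big|F(x,a_j(x)+tw_j(x))-\Phi_j(x,t)\big|\le\frac{(r/8)^r}{r!}\le2^{-r},\qquad0\le t\le1.\tag{5}$$

Thus $|\Phi_j|\le2$, and Markov's inequality for polynomials gives $|\partial_t\Phi_j|\le4r^2$.

*Approximation in the remaining variables.* Let $F'$ be the map on $[0,1]^{n-1}$ whose components are all the $a_j$, $w_j$ and $v_{j\nu}$. By (QE), it can be computed in time polynomial in $b\lambda$.

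Since $b\le2^\lambda$, both $J'$ and the size of $F'$ are $2^{O(\lambda)}$. We may therefore take $\lambda'$ to be a multiple of $\lambda$, with a factor depending only on $n$, such that $F'$ has size at most $2^{\lambda'}$ and $\gamma=2^{-\lambda'}$ satisfies

$$\gamma\,(16r^2/\omega+6^r)\le2^{-\lambda-1}.\tag{6}$$

In particular $\gamma\le\omega/100$. Apply the induction hypothesis to $F'$ and $\lambda'$.

Consider one resulting chart $\psi'$, with polynomials $\tilde a_j,\tilde w_j,\tilde v_{j\nu}$. The continuous function $\tilde w_j$ takes its values in $[-\gamma,\gamma]\cup[\omega-\gamma,1+\gamma]$. By connectedness, $w_j\circ\psi'$ is either identically zero or everywhere at least $\omega$. One evaluation of $\tilde w_j$ decides which. In the second case, output

$$\psi(t',t)=\big(\psi'(t'),\ \tilde a_j(t')+\gamma+t(\tilde w_j(t')-3\gamma)\big),\qquad q(t',t)=\sum_\nu\tilde v_{j\nu}(t')e_\nu(t).$$

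*Verification.* Each output polynomial is built from $O(r)$ polynomials whose sizes are polynomial in $\lambda$ alone. This proves (a), and the time bound follows from the induction hypothesis.

Above $x=\psi'(t')$, the image of $\psi$ lies inside $(a_j(x),a_j(x)+w_j(x))$ and misses at most $4\gamma$ of its length. So the images are disjoint, and the uncovered measure is at most

$$\gamma+2^{-\lambda-1}+4\gamma J'\le2^{-\lambda}.$$

This proves (b).

The last coordinate of $\psi(t',t)$ equals $a_j(x)+t^*w_j(x)$ for some $t^*\in(0,1)$ with $|t^*-t|\le4\gamma/\omega$. By (5) and (6), the error in each component is at most

$$2^{-r}+16r^2\gamma/\omega+6^r\gamma\le2^{-\lambda},$$

which proves (c). □

**LEMMA 3.** *There is a constant $c=c(d)\ge1$ with the following property. Let $\Lambda\ge2$ be an integer, and let $H$ be a semialgebraic function on $[0,1]^d\times[0,1]^d$ of size $b\le2^\Lambda$, with $|H|\le2^\Lambda$. In time $(b\Lambda)^c$ one can compute atoms whose sum is within $2^{-\Lambda}$, in $L^1$, of the function $y\mapsto\int H(x,y)\,dx$. Each atom has size at most $\Lambda^c$ and is bounded by $\sup|H|+1$.*

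PROOF. Order the variables as $(y,x)$. Apply Lemma 2 to $2^{-\Lambda}H$, with $\lambda\ge2\Lambda+1$ a sufficiently large constant multiple of $\Lambda$. The sum of the atoms $2^\Lambda q\circ\psi^{-1}$ is within $2^{-\Lambda}$ of $H$ in $L^1$.

Each chart has the form $\psi(t',t'')=(\psi'(t'),\psi''(t',t''))$, where $\psi'$ is a chart in dimension $d$. At $y=\psi'(t')$, the integral of the corresponding atom over $x$ is

$$2^\Lambda\int q(t',t'')\prod_{i>d}w_i(t',t'')\,dt''.$$

This is a polynomial in $t'$ of size polynomial in $\Lambda$, so it defines an atom. The bound on its values follows from Lemma 2(c), because the range of integration in $x$ has volume at most 1. □

Integrating these atoms also gives $\iint H$ to within $2^{-\Lambda}$.

**LEMMA 4.** *There is an integer $C_1$, depending only on the family, such that if $2^\ell\ge\beta$ and the grid has spacing $2^{-C_1\ell}$, then $\|(I-\Pi)K\|\le3\cdot2^{-\ell}$.*

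PROOF. Apply Lemma 1 with $r=0$ to $k_\ell$, taking any one coordinate of $y$ as the last variable. Together with (2), this shows that $k_\ell(x,\cdot)$ has variation $2^{O(\ell)}$ on every line parallel to an axis, uniformly in $x$.

Averaging in one coordinate therefore changes $k_\ell(x,\cdot)$ by at most $2^{O(\ell)-C_1\ell}$ in $L^1$. The operator $\Pi$ is a product of $d$ such averages, each a contraction. For large $C_1$ we get $\|(I-\Pi)k_\ell(x,\cdot)\|\le2^{-\ell}$. Replacing $k_\ell$ by $k$ adds at most $2\cdot2^{-\ell}$. □

PROOF OF THEOREM 1. We may assume that $L$ is large. Put

$$\ell=\lceil\sqrt{L\log L}\,\rceil,\qquad m=\lceil4L/\ell\rceil,\qquad\Lambda=L^2,\qquad\xi=2^{-2L},\qquad\Gamma=L^{2C}.$$

Use the grid of Lemma 4, which has $N=2^{O(\ell)}$ cubes. Assumption 1 gives $\|(I-K)^{-1}\|\le\Gamma$. Since $I-\Pi K=(I-K)+(I-\Pi)K$, Lemma 4 gives

$$\|(I-\Pi K)^{-1}\|\le2\Gamma.\tag{7}$$

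*Implementation.* Call a list of atoms *admissible* if it has at most $2^L$ members, each of size at most $\Lambda^c$ and bounded by $2^{\Lambda/2}$. Let $f$ be the sum of such a list. For each member $\varphi$, apply Lemma 3 to

$$H(x,y)=\varphi(x)k_{3L}(x,y).$$

This function has size $L^{O(1)}$ and is bounded by $2^\Lambda$. So, for a constant $c'$, each member produces at most $L^{c'}$ atoms in time $L^{c'}$. The sum $f^+$ of all the atoms produced satisfies

$$\|f^+-Kf\|\le2^{-3L}(\|f\|+1).\tag{8}$$

Multiplying $H$ by the indicator that $y$ lies in a given cube, and integrating, we obtain $\Pi Kf$ with the same error bound. Here each integral is rounded to a multiple of $2^{-\Lambda}$ before summation.

Taking $f$ to be the normalized indicator of each cube in turn, we get the matrix of $\Pi K$ on grid functions with operator norm error at most $2^{1-3L}$.

For step I, apply Lemma 3 to $H(x,y)=k_{3L}(x_0,y)$. Then $\|\rho_0-k(x_0,\cdot)\|\le\xi$, and so $\|\rho_0\|\le2$.

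Suppose inductively that $\|\rho_i\|\le2$. The exact solution in step 1 is $v_i^*=(I-\Pi K)^{-1}\Pi K\rho_i$, a grid function. Solve the computed linear system exactly, and round the values of the solution to multiples of $2^{-3L}$. By (7), the result $v_i$ satisfies

$$\|v_i-v_i^*\|=O(\Gamma^22^{-3L})\le\xi.$$

The solve takes time polynomial in $NL$. The function $v_i$ is a sum of $N$ atoms of size $O(L)$, bounded by $2^L$.

*Contraction.* Put $f_i^*=\rho_i+v_i^*=(I-\Pi K)^{-1}\rho_i$. Then $v_i^*=\Pi Kf_i^*$, and hence

$$\rho_{i+1}=(I-\Pi)Kf_i^*+(f_i^+-Kf_i)+(K-I)(v_i-v_i^*).$$

We have $\|f_i\|\le4\Gamma+1$, so (8) gives $\|f_i^+-Kf_i\|\le\xi$. By Lemma 4 and (7),

$$\|\rho_{i+1}\|\le6\Gamma2^{-\ell}\|\rho_i\|+3\xi\le2^{-\ell/2}\|\rho_i\|+3\xi.$$

This maintains $\|\rho_i\|\le2$ and yields $\|\rho_m\|\le8\xi$.

*Cost and admissibility.* Let $n_i$ be the number of atoms in $\rho_i$. Then $n_0\le L^{c'}$ and

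$$n_{i+1}+N\le(L^{c'}+2)(n_i+N).$$

For $i\le m$ it follows that

$$\log(n_i+N)=O(\ell+m\log L)=O(\sqrt{L\log L}).$$

Every atom has size at most $\Lambda^c$, by Lemma 3. Each iteration multiplies the bound on the values of the atoms by $2^{O(L)}$, so this bound stays below $2^{O(mL)}\le2^{\Lambda/2}$. Thus, by induction, every list used is admissible. The total time is $\exp(O(\sqrt{L\log L}))$.

*Accuracy.* Steps 2 and 4 give $\rho_i-\rho_{i+1}=f_i-f_i^+$. Summing over $i$,

$$\|(I-K)\hat u-k(x_0,\cdot)\|\le(m+9)\xi,$$

and therefore $\|\hat u-u\|\le\Gamma(m+9)\xi$.

In step III, use Lemma 3 to integrate $h_{3L}(x_0,y)$, and also $\varphi(x)h_{3L}(x,y)$ for each atom $\varphi$ of $\hat u$. This stays within the time bound. By (2) with $\ell=1$, we have $\sup|s|\le L^{O(1)}$. Hence the sum of the computed integrals differs from (1) by at most $L^{O(1)}\xi\le2^{-L}$. □

**PROPOSITION 1.** *The family of all decks satisfies Assumptions 1–3 with $d=3$.*

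PROOF. Place one copy of $\Omega$ for each group side by side, and rescale their union to the unit cube. This multiplies densities by $O(\beta)$. Assumption 1 is part of the definition of a deck, and Assumption 3 holds with $h(x,y)=s(x)$.

For Assumption 2, (QE) gives a description of $V_g$. The segment from $p$ to $q$ meets a face plane $\{P=0\}$ at the parameter $P(p)/(P(p)-P(q))$. By (CAD), we can partition the space of pairs $(p,q)$ so that the signs of $P(p)$ and $P(q)$, and the order of the crossings, are fixed on each piece. On a piece, $\alpha_g(p,q)/|p-q|$ is a rational linear combination of 1 and the crossing parameters. It is therefore a rational function of polynomial size. Thus $\alpha_g$ is semialgebraic and can be described in polynomial time.

Now modify (3) in two ways. First set it to zero when $|p-q|<2^{-\ell-1}/\beta$, which removes mass at most $2^{-\ell-1}$. Then replace $e^{-\alpha}/4\pi$ by a polynomial with rational coefficients that is accurate to $2^{-\ell}/(2000\beta)$ on $[0,70\beta]$. A Taylor polynomial of degree $O(\beta+\ell)$ suffices. The diameter of $\Omega$ is less than 70, so this second change has integral at most $2^{-\ell-1}$. The resulting function satisfies (2). □

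## 4. Lower bounds

A randomized algorithm is required to succeed with probability at least $2/3$ on every input. We use the *randomized exponential time hypothesis* (ETH) in the following form: for some $c>0$, no such algorithm decides satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses in time $O(2^{cn})$. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), this is equivalent to the version that counts only variables.

**THEOREM 2.** *Computing $\mu(x_0)$ to within $2^{-L}$ for decks of length at most $L^2$ is NP-hard, with $L$ given in unary. Under ETH, there is a constant $c>0$ such that no randomized algorithm does it in time $O(\exp(c\sqrt{L\log L}))$.*

The hard decks vary with $L$. One might still hope for exponential convergence on each fixed chain, at a rate that depends on the chain in an arbitrary way. The next theorem addresses this.

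**THEOREM 3.** *There is a single chain on some cube $[0,1]^d$ with the following properties. Its density and score are constant on the pieces of finite partitions into rational polyhedra, and $\sup_xE_x\tau\le2$. Computing $\mu(x_0)$ to within $2^{-L}$, for rational $x_0$ with at most $L$ bits, is NP-hard. Under ETH, it cannot be done in time $O(\exp(L^{1/2-\varepsilon}))$ for any $\varepsilon>0$.*

The last result needs no complexity hypothesis. Say that a measurable function on a convex set has *oscillation at most $n$* if its restriction to each line parallel to the first axis is monotone on each of at most $n$ intervals covering its domain.

This includes piecewise polynomials on any partition into convex cells, with any degrees, when the full polynomial spaces on the cells have total dimension $n$. Trigonometric polynomials and rational functions of degree $n$ have oscillation $O(n)$. Truncation from below, as in the algorithm of Kollman et al. (1999), does not increase oscillation.

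**THEOREM 4.** *There are a two-group deck, a cell $A$ of it and a constant $C$ such that, for every $n\ge2$ and every function $\varphi$ on $A$ of oscillation at most $n$,*

$$\int_A|\mu(p,1)-\varphi(p)|\,dp\ge\exp(-C\log^2n).$$

Theorems 2 and 4 use the same geometry. Encoding a computation in the coordinates of a path goes back to Canny and Reif (1987) for shortest paths, and to Reif, Tygar and Yoshida (1994) for ray tracing. Here the scattering is isotropic, so we must also keep the random deflections from erasing the encoded information. We do so by starting the particle very near the edge of a shadow.

Take the two wedges

$$A=\{p:|p_1|\le1,\ |p_3|\le p_2\le1\},\qquad B=\{p:|p_1|\le1,\ |p_3-12|\le-p_2\le1\}.$$

Call $p_1$ the *position* of a point and $|p_2|$ its *slack*. The half-turn $p\mapsto(p_1,-p_2,12-p_3)$ exchanges the wedges and preserves both quantities.

For a group emitted from $A$, the wedge $A$ is void. The wedge $B$ has total cross section 1, and scatters into a designated next group with cross section $1/2$. The group also has a *screen*, specified by a distance $\theta\in\{2,6\}$ and a finite set of *tips* $a\in[-1,1]$. The screen is the part of the plane $p_3=\theta$ in $\Omega$, and it is black except in the notches $\{|p_1-a|<p_2\}$. Groups emitted from $B$ are defined by applying the half-turn. Put

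$$T_a(x)=x+(12/\theta)(a-x).$$

**LEMMA 5.** *Let a particle be emitted from one wedge with position $x$ and slack $y$.*

*(a) If it passes through the notch at $a$ and collides in the other wedge, then its new slack is at most $11y$, and its new position is within $50y$ of $T_a(x)$.*

*(b) Suppose that $0<y\le1/200$, and that $a$ is a tip with $|T_a(x)|\le3/4$. Then, with probability at least $c_0y^3$, the particle passes through that notch and is re-emitted from the other wedge with slack at least $y/4$. Here $c_0>0$ is an absolute constant.*

PROOF. By symmetry, consider a flight from $p\in A$ to $q\in B$, and let $y'$ be the slack of $q$. The flight crosses the plane of the screen at $z=p+t(q-p)$, where

$$t=\frac{\theta-p_3}{q_3-p_3}\in\Big[\frac1{12},\frac7{12}\Big],\qquad z_2=(1-t)y-ty'.$$

Passing through the notch requires $|z_1-a|<z_2$. In particular $z_2>0$, which gives $y'\le11y$, and also $|z_1-a|\le y$.

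Since $|p_3|\le y$ and $|q_3-12|\le11y$, we have $|1/t-12/\theta|\le16y$. From $q_1=x+(z_1-x)/t$ we obtain

$$|q_1-T_a(x)|\le12|z_1-a|+16y|a-x|\le44y.\tag{9}$$

This proves (a).

For (b), choose $y'\in[y/4,y/2]$ and $|q_3-12|\le y'$. Then $z_2\ge y/8$. The values of $q_1$ for which $|z_1-a|<z_2$ form an interval of length at least $y/4$. The calculation (9) applies to them, so they lie in $[-1,1]$. We have found a subset of $B$ of volume at least $y^3/32$ that is visible through the notch. On it, the density (3) is bounded below by a positive constant. □

PROOF OF THEOREM 2. The standard reduction [Sipser (2013), Chapter 7] turns a 3-CNF formula with at most $n$ variables and $n$ clauses into a subset sum instance. The instance has $O(n)$ positive integers $b_i$ and a target $b$, all with $O(n)$ bits.

Split the $b_i$ into $m=O(n/\log n)$ blocks of at most $\log_2n$ numbers. Each block has at most $n$ subset sums. A similar grouping is used by Pătraşcu and Williams (2010). Put $S=2\sum_ib_i$.

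Use groups $1,\dots,2m+1$. Odd groups are emitted from $A$ and even groups from $B$. Each group scatters into the next, except the last, which does not scatter. All screens have $\theta=6$.

The tips for group $2j-1$ are the numbers $-v/(2S)$, where $v$ ranges over the subset sums of block $j$. Each even group has the single tip 0. Ignoring the errors in Lemma 5, the $j$th round trip therefore sends $x$ to $x+v/S$ for one such $v$.

Start in group 1 at $(0,\delta,0)$, where $\delta=11^{-2m}/(200S)$. The detector is the part of $A$ with $|p_1-b/S|\le1/(2S)$, in group $2m+1$.

After $j\le2m$ flights, Lemma 5(a) bounds the slack by $11^j\delta\le1/200$. It also shows that the position differs by at most $5\cdot11^j\delta\le1/(40S)$ from the ideal position, obtained by composing the maps $T_a$ for the notches used. All ideal positions lie in $[-1/2,1/2]$.

The final ideal position is a subset sum divided by $S$. If no subset sums to $b$, the detector cannot be reached, and $\mu(x_0)=0$. If some subset does, Lemma 5(b), applied to the corresponding notches, gives

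$$\mu(x_0)\ge\prod_{j=0}^{2m-1}c_0(4^{-j}\delta)^3\ge2^{-O(mn)}.$$

So accuracy $2^{-L}$ distinguishes the two cases when $L=\lceil C'n^2/\log n\rceil$ and $C'$ is large enough.

Each screen is a union of $O(n)$ convex polygons whose coordinates have $O(n)$ bits. The deck is constructed in polynomial time, and its length is $O(n^3)\le L^2$ for large $n$. This proves NP-hardness. Since $\sqrt{L\log L}=O(n)$, the bound under ETH follows as well. □

PROOF OF THEOREM 3. Satisfiability is accepted by a nondeterministic multitape Turing machine whose running time is the input length times a power of its logarithm [Schnorr (1978)]. Adding a clock, we may assume that every branch halts within such a bound.

With constant slowdown, represent each tape by two binary stacks, each an infinite sequence that is eventually zero. A step reads the control state and the top symbols, and chooses one of two moves. A move changes the control state and pushes, pops or leaves each stack. On formulas with at most $n$ variables and $n$ clauses, all branches halt within $T=n(\log n)^{O(1)}$ steps.

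We encode the machine by piecewise affine maps, following Moore (1990) and Siegelmann and Sontag (1995). A stack $w_1w_2\cdots$ is coded by $\sum_i(2w_i+1)4^{-i}$. This number lies in $[1/3,1/2]$ if $w_1=0$, and in $[5/6,1]$ if $w_1=1$, so comparison with $2/3$ reads the top symbol. Popping is the map $z\mapsto4z-(2w_1+1)$, and pushing $w$ is $z\mapsto(z+2w+1)/4$. One more coordinate holds the control state, an integer in $\{1,\dots,Q\}$ read by rounding.

The two moves thus define piecewise affine maps $F_0,F_1$ on a box $[0,Q+1]^p$. If $z^*$ codes a configuration and $|z-z^*|_\infty<1/6$, then $z$ is read correctly, and

$$|F_i(z)-F_i(z^*)|_\infty\le4|z-z^*|_\infty.\tag{10}$$

The chain has states $(z,y)\in[0,Q+1]^p\times[0,1]$, rescaled to a cube. If the control state is read as halting, the particle dies, scoring 1 if that state is accepting. Otherwise it dies with probability $1/2$. If it survives, it chooses $i\in\{0,1\}$ uniformly, draws $(\eta,\zeta)$ uniformly from the cone $\{|\eta|_\infty\le\zeta\le1\}$, and moves to

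$$(F_i(z)+\eta,\ y-\zeta).$$

It dies if this point is outside the state space. This chain has the stated form.

Start at the code of the initial configuration, with $y=\delta=4^{-T-2}$. While the particle lives, the values of $\zeta$ sum to at most $\delta$. By (10), it stays within $4^T\delta<1/6$ of the codes along a genuine branch of the computation, until that branch halts. Hence $\mu(x_0)=0$ for an unsatisfiable formula.

For a satisfiable formula, consider the event that the particle survives its coin tosses, follows an accepting branch, and draws $\zeta\le\delta/T$ at every step. Codes are at distance at least $1/3$ from the boundary of the box, so on this event the particle stays inside and scores. Therefore

$$\mu(x_0)\ge4^{-T}(\delta/T)^{(p+1)T}\ge2^{-O(T^2)}.$$

The starting state has $O(T)$ bits, and some $L=O(T^2)$ decides satisfiability. Since $L^{1/2-\varepsilon}=o(n)$, both assertions follow. □

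PROOF OF THEOREM 4. Group 1 is emitted from $A$ and has a screen with $\theta=2$ and tips $\pm1/3$. Group 2 is emitted from $B$ and has a screen with $\theta=6$ and tip 0. Each group scatters into the other. The detector is the part of $A$ with $-0.2\le p_1\le0$, in group 1.

An ideal round trip sends $x$ to $5x\mp2$. The inverse maps $G_\pm(x)=(x\pm2)/5$ send $[-1/2,1/2]$ onto the intervals $\pm[0.3,0.5]$. Put $m=\lceil\log_2n\rceil+1$. For each composition $G_w$ of $m$ inverse maps, let

$$U_w=G_w([-0.11,-0.09]),\qquad Z_w=G_w([0.09,0.11]).$$

There are $2^m$ intervals of each kind. They have length $5^{-m}/50$, and the two kinds alternate along the line.

Put $\delta=11^{-2m-1}/1000$, and start in $A$ with slack in $[\delta/2,\delta]$ and position in $U_w$ or $Z_w$. Let $e_j$ be the distance between the actual and ideal positions after $j$ flights. Lemma 5(a) gives $e_{j+1}\le5e_j+50\cdot11^j\delta$, and hence

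$$e_j\le10\cdot11^j\delta\le0.01\qquad\text{for }j\le2m+1.$$

Before each of the first $m$ round trips, the ideal position lies in $\pm[0.3,0.5]$, so the particle is outside the detector. It must use the notch prescribed by $w$, because the other notch leads to an ideal position of absolute value at least 3.5.

If the particle starts in $Z_w$, it is still outside the detector after $m$ round trips. Both notches then lead to ideal positions of absolute value at least 1.45, so it dies. Thus $\mu=0$ at these starting points.

If it starts in $U_w$, it is in the detector after $m$ round trips. By Lemma 5(b),

$$\mu\ge\varepsilon_m:=\prod_{j=0}^{2m-1}c_0(4^{-j}\delta/2)^3\ge e^{-O(m^2)}.$$

Fix a line parallel to the first axis, with $\delta/2\le p_2\le\delta$ and $|p_3|\le p_2$. Group the alternating intervals into $2^{m-1}\ge n$ consecutive blocks of four. The monotone pieces of $\varphi$ are separated by at most $n-1$ points, so $\varphi$ is monotone across some entire block.

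On the first three intervals of that block, $\mu$ is successively at least $\varepsilon_m$, zero, and at least $\varepsilon_m$. A monotone function cannot be above, then below, then above $\varepsilon_m/2$. Therefore $|\mu-\varphi|\ge\varepsilon_m/2$ throughout one of the three intervals.

The admissible pairs $(p_2,p_3)$ fill an area of at least $\delta^2/2$. Integrating over them,

$$\int_A|\mu-\varphi|\ge\frac{\varepsilon_m}{2}\cdot\frac{5^{-m}}{50}\cdot\frac{\delta^2}{2}\ge e^{-O(m^2)}.$$

Since $m=O(\log n)$, the theorem follows. □

## 5. Examples

Theorem 1 is not limited to decks. In each example below the chain is fixed, and the description consists of the starting state.

**EXAMPLE 1.** Replace the polyhedra in a deck by fixed semialgebraic cells, such as regions bounded by spheres, cylinders, cones and tori. By (CAD), the length of the part of a segment inside a cell is a semialgebraic function of the endpoints. So $\alpha_g$ is a fixed semialgebraic function, and the last paragraph of the proof of Proposition 1 shows that the density is tame. Theorem 1 applies whenever the mean lifetime is bounded.

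**EXAMPLE 2.** In the same geometry, allow anisotropic scattering and a bounded interval of energies. Suppose that the total cross section in each cell is a bounded semialgebraic function of energy. Suppose that the joint density of outgoing direction and energy is bounded and semialgebraic, with total mass bounded away from 1, and that collisions carry bounded semialgebraic scores.

Let a state consist of two consecutive collision sites with their incoming energies, so that $d=8$. Advance two collisions at a time. The transition density is a product of two factors of the form $ae^{-\alpha}/|p-q|^2$, with $a$ and $\alpha$ bounded and semialgebraic. Removing short flights and expanding the exponentials shows again that it is tame.

For Assumption 3, take $h$ to be the first factor times the first score, plus the full product times the second score. The first term does not depend on the coordinates of the second collision, which have unit volume after rescaling. Thus Theorem 1 applies.

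**EXAMPLE 3.** Let $X_{n+1}=F(X_n)+\eta_n$, where $F$ is semialgebraic, possibly discontinuous, and the $\eta_n$ are independent and uniform on a ball of rational radius centered at 0. Kill the chain when it leaves the cube. The density is a semialgebraic indicator times a constant computable in polynomial time, so it is tame. If the mean exit time is bounded, Theorem 1 computes it with an error that falls faster than every power of the work.

## 6. Discussion

The exponential convergence theorems for adaptive importance sampling assume an exact finite-dimensional model. Theorem 4 shows that, for some transport problems, passing to classical models of increasing order cannot recover that rate. Theorems 2 and 3 show, under ETH, that no other general method can recover it. Theorem 1 shows that algebraic rates are nevertheless not the limit, even in discontinuous media. Because that algorithm is deterministic, under ETH randomization can improve at most the constant in the exponent of the worst-case cost for decks.

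These results concern high precision in fixed dimension. The algorithm relies on quantifier elimination, its constants are very large, and we have not implemented it. A practical version would need a cheaper way to carry out step 3. The lower bounds do not exclude exponential convergence in special geometries, and they say nothing against Monte Carlo at modest accuracy.

Two questions remain open. The matching bound in Theorem 2 uses black screens, a growing number of groups and increasingly long coordinates. We do not know whether a fixed geometry, or one-speed transport with finite cross sections, is equally hard. For a fixed chain, Theorems 1 and 3 identify the worst-case cost under ETH as $\exp(L^{1/2+o(1)})$, but they do not determine the logarithmic factor in the exponent.
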